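\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib,mdframed,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}

\title{Global Convergence of EM with an Unknown Covariance\\ via Hard and Conjugate Pseudo-labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a mixture $\frac12\N(\mu,\Sigma)+\frac12\N(-\mu,\Sigma)$ in $\R^d$ from unlabeled samples. When $\Sigma$ is known, the EM algorithm converges from almost every initial point, and it needs only $O(\log d)$ iterations from a random one. When $\Sigma$ has to be learned as well, the existing guarantees are local, and global convergence has remained open. In this work, we settle this question by viewing EM as self-training with conjugate pseudo-labels. We show that population EM recovers the mixture from almost every initial point, for every covariance and every positive signal-to-noise ratio. We also determine its number of iterations, including the leading constant. From a random start this number is $\Theta(d^{3/2})$. The same holds for EM on a single sample of size at least $Cd^3\log d$, and the iterates then reach the optimal statistical error. Finally, we show that hard labels need only $\Theta(d)$ iterations, and that no monotone pseudo-label does better at any iteration of the population dynamic.
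\end{abstract}

\section{Introduction}

A classifier can often be improved without new labels, by letting it label the data and then refitting it to its own predictions. This is the idea of self-training and of many methods for test-time adaptation \citep{KML20,CWKM20,GSRK22}. It is also how the Expectation-Maximization (EM) algorithm \citep{DLR77} fits a mixture model. The standard testbed for both is a symmetric mixture of two Gaussians. If its covariance is known, EM converges from any initial point that is not orthogonal to the signal \citep{XHM16,DTZ17}, and a single random initialization succeeds with a nearly linear number of samples \citep{WZ21}.

In practice the covariance is rarely known, and EM updates it together with the mean, as in Algorithm~\ref{alg:1}. This changes the problem, because the second moments of the data no longer reveal the direction that separates the classes. To our knowledge, all the guarantees in this setting assume a good initial point \citep{CMZ19,DDW21,BKL25}. Several basic questions are therefore open. Does EM still converge globally? How long does it take? Are the soft labels of EM the right ones to use?

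Our starting point is the work of \citet{WW23} on gradient descent (GD) with hard and conjugate pseudo-labels under an isotropic Gaussian model. They observe that the unknown label drops out of the update by symmetry, and that Stein's identity then gives a scalar recursion for the ratio of the signal component of the model to its orthogonal component. Different pseudo-labels can be compared through this recursion. We carry out this program for Algorithm~\ref{alg:1}. It turns out that the ratio is driven by $H(a)-aH'(a)$, where $H$ is the label function smoothed by the noise, so that all the progress comes from the \emph{nonlinearity} of the label.

Let $\rho_1>0$ be the correlation between the scores of the initial predictor and the Bayes-optimal one, and let $m^2=\mathrm{SNR}/(1+\mathrm{SNR})$. We prove that EM converges for every $\rho_1>0$. As $\rho_1\to0$, the number of iterations needed to reach any fixed accuracy is asymptotically
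\[
\frac{1}{\sqrt2\,m^6\rho_1^{3}}\quad\text{for EM},\qquad\qquad \frac{3}{2\,m^4\rho_1^{2}}\quad\text{for hard labels}.
\]
A random start has $|\rho_1|\asymp d^{-1/2}$. Hence, learning the covariance slows EM down from $O(\log d)$ to $\Theta(d^{3/2})$ iterations, and hard labels are faster by a factor of order $\sqrt d$. Both results extend to a finite sample that is reused in every iteration. For EM, it suffices that $n/\log n\ge C(d\rho_1^{-4}+\rho_1^{-6})$. None of the bounds depends on the condition number of the covariance. Our results also show that the ranking of pseudo-labels depends on the setting: the label that is fastest in \citet{WW23} makes no progress here, while the hard label is the best possible.

\begin{algorithm}[t]
\caption{Least-squares (LS) self-training with a label function $g$}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Init:} a linear predictor $w_1\in\R^d\setminus\{0\}$.
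\STATE \textbf{Given:} unlabeled samples $x_1,\dots,x_n$, their empirical average $\hE$, and $\hM=\hE[xx^\top]$.
\FOR{$t=1,2,\dots$}
\STATE Assign the pseudo-label $g(w_t^\top x)$ to each sample $x$.
\STATE Set $\theta_{t+1}=\hE[g(w_t^\top x)\,x]$ and $\Sigma_{t+1}=\hM-\theta_{t+1}\theta_{t+1}^\top$.
\STATE Set $w_{t+1}=\Sigma_{t+1}^{-1}\theta_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Preliminaries}

By the Sherman--Morrison formula, the update of Algorithm~\ref{alg:1} is
\begin{equation}\label{eq:ls}
w_{t+1}=\frac{\hM^{-1}\theta_{t+1}}{1-\theta_{t+1}^\top\hM^{-1}\theta_{t+1}},
\qquad
\hM^{-1}\theta_{t+1}=\arg\min_w\hE\big[(g(w_t^\top x)-w^\top x)^2\big].
\end{equation}
The subtracted term in the denominator is the mean square of the fitted values. It is less than $1$ for $g=\tanh$, and almost surely for $g=\sign$ when $n>d$. So each iteration fits the pseudo-labels under square loss and rescales the result.

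We call $g:\R\to\R$ a \emph{label function} if it is odd, non-decreasing, not identically zero, and of at most linear growth. For a general label function, LS${}+g$ denotes any iteration in which $w_{t+1}$ is a positive multiple of the least-squares fit in \eqref{eq:ls}. The \emph{population dynamic} is obtained by replacing $\hE$ with the expectation $\E$.

\medskip\noindent\textbf{Hard labels:} Here $g=\sign$, and we write LS${}+{}$hard. This is the projected power iteration of \citet{DDW21}, who point out that it is a variant of EM with hard assignments.

\medskip\noindent\textbf{Conjugate labels \citep{GSRK22}:} For a loss of the form $f(u)-yu$, where $u$ is the score, the conjugate label is $f'(u)$. Square loss gives $g(u)=u$, which we call the linear label. Logistic loss gives $g=\tanh$, and we write LS${}+{}$conj for Algorithm~\ref{alg:1} with this choice. Unlike in \citet{GSRK22} and \citet{WW23}, the label is held fixed while the model is refitted.

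LS${}+{}$conj is exactly EM for the model $\frac12\N(\theta,\Sigma)+\frac12\N(-\theta,\Sigma)$. Indeed, under $(\theta_t,\Sigma_t)$ the posterior mean of the label is $\tanh(\theta_t^\top\Sigma_t^{-1}x)$, and line~5 is the M-step. An arbitrary initial pair $(\theta_1,\Sigma_1)$ enters only through $w_1=\Sigma_1^{-1}\theta_1$. Table~\ref{table1} lists the three labels.

\begin{table}[h]
\centering
\caption{Three pseudo-labels under an unknown covariance (population dynamic, $\rho_1\to0$).}\label{table1}
\smallskip
\begin{tabular}{l|l|l|l}\hline
Label & $g(u)$ & Number of iterations & From a random start\\ \hline\hline
Linear & $u$ & no progress & no progress\\
Conjugate (EM) & $\tanh(u)$ & $1/(\sqrt2\,m^6\rho_1^3)$ & $\Theta(d^{3/2})$\\
Hard & $\sign(u)$ & $3/(2m^4\rho_1^2)$ & $\Theta(d)$\\ \hline
\end{tabular}
\end{table}

\section{Theoretical framework: Gaussian model with an unknown covariance}

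The label $y$ is uniform on $\{-1,1\}$, and $x\mid y\sim\N(y\mu,\Sigma)$ in $\R^d$, where $d\ge2$, $\mu\ne0$ and $\Sigma\succ0$. Denote
\[
M:=\E[xx^\top]=\Sigma+\mu\mu^\top,\qquad m^2:=\mu^\top M^{-1}\mu=\frac{\mathrm{SNR}}{1+\mathrm{SNR}}\in(0,1),\qquad \rho(w):=\frac{w^\top\mu}{m\|w\|_M},
\]
where $\mathrm{SNR}=\mu^\top\Sigma^{-1}\mu$ and $\|w\|_M^2=w^\top Mw$. The expected $0$-$1$ loss of $x\mapsto\sign(w^\top x)$ is $P\big(Z>a/\sqrt{1-a^2}\big)$, where $a=m\rho(w)$ and, throughout, $Z\sim\N(0,1)$. Thus $w$ beats random guessing if and only if $\rho(w)>0$, and it is Bayes-optimal if and only if $\rho(w)=1$. We use the following affine-invariant version of a definition of \citet{WW23}.

\begin{mdframed}
A model $w$ is an \textbf{$\epsilon$-optimal predictor} if $\rho(w)>0$ and $\rho(w)^2\ge1-\epsilon$. For $\epsilon\in(0,1)$, we denote by $t_\epsilon$ the first iteration at which $w_t$ is $\epsilon$-optimal.
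\end{mdframed}

The excess $0$-$1$ loss of an $\epsilon$-optimal predictor is $O(\epsilon)$. For EM we also measure the parameter error
\[
\err_t:=\|\Sigma^{-1/2}(\theta_t-\mu)\|+\|\Sigma^{-1/2}\Sigma_t\Sigma^{-1/2}-I\|,
\]
where the norm of a matrix is its operator norm.

Algorithm~\ref{alg:1} is equivariant. If the samples are replaced by $Ax_i$ and $w_1$ by $A^{-\top}w_1$, then the iterates become $(A\theta_t,A\Sigma_tA^\top,A^{-\top}w_t)$. The quantities $m$, $\rho(w_t)$ and $\err_t$ are invariant when the model is transformed in the same way. In the analysis of Algorithm~\ref{alg:1} we may therefore assume
\begin{equation}\label{eq:white}
M=I,\qquad \mu=me_1,\qquad \Sigma=I-m^2e_1e_1^\top .
\end{equation}
Then $\rho(w)=w[1]/\|w\|$, and the coordinates $x[2],\dots,x[d]$ are standard Gaussian and independent of $x[1]$. For a unit vector $v$, the score $v^\top x$ has the law of
\[
X_a:=y\,(a+sZ),\qquad\text{where } a=m\rho(v),\quad s=\sqrt{1-a^2}.
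\]
In particular, it is sub-Gaussian with variance proxy $1$.

We write $\rho_t:=\rho(w_t)$. Replacing $w_1$ by $-w_1$ flips the sign of every $\theta_t$, so it suffices to treat $\rho_1\ge0$. We let $K\ge1$ be any number with $1/K\le\|w_1\|_M\le K$, and $\delta\in(0,1)$ is a failure probability. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $(m,K,\delta)$, and also on $\epsilon$ in statements about $t_\epsilon$. They never depend on $d$, $n$ or $\rho_1$.

\medskip\noindent\textbf{Related works of Gaussian model:}
For a known covariance, \citet{BWY17} prove local convergence of EM, \citet{XHM16} and \citet{DTZ17} prove global convergence of the population dynamic, and \citet{WZ21} analyze a random initialization without sample splitting. For an unknown covariance, \citet{CMZ19} and \citet{BKL25} obtain optimal rates under conditions on the initialization and the separation. The work closest to ours is \citet{DDW21}, who study the same model at a diverging SNR. They show that LS${}+{}$hard converges from a warm start, and they compute such a start by a spectral method with $\tilde O(d^2)$ samples. They also conjecture that no efficient algorithm succeeds with $n\ll d^2$. Our goal is different: we analyze the iterations themselves from an arbitrary start. \citet{DHK20} study EM with an unknown scalar variance when the data come from a single Gaussian. In one dimension, they find a contraction factor $1-\Theta(\theta^6)$ and a sampling error that is cubic in $\theta$. Both phenomena reappear in the first phase of our dynamic, during which the data look almost Gaussian along $w_t$.

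On the side of self-training, \citet{OG21} track the cotangent of the angle to the signal in an isotropic model. \citet{FZCG22} boost an initial classifier whose error is below a small constant, under rotationally symmetric noise. \citet{CWKM20} allow anisotropic spurious features, but need an accurate initial classifier. For Gaussian noise, we need neither isotropy nor more than a positive advantage over random guessing.

\section{(A negative example) Linear labels under an unknown covariance}

\citet{WW23} show that GD on the self-training loss $-\frac12(w^\top x)^2$, which comes from the linear label, converges exponentially fast when $\Sigma=\sigma^2I$. The following simple observation shows that this relies on isotropy, and that whitening the data does not help.

\begin{proposition}\label{prop:1}
(a) For every SNR there is a model $(\mu,\Sigma)$ in which the $0$-$1$ loss of population GD on $-\frac12(w^\top x)^2$ tends to $\frac12$, for every constant step size and almost every $w_1$. (b) In every model, LS${}+g$ with $g(u)=u$ never changes the direction of $w_1$.
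\end{proposition}

\begin{proof}
(a) With step size $\alpha>0$, the update is $w_{t+1}=(I+\alpha M)w_t$. Take $\mu=Le_1$ and $\Sigma=I+(L^2+1)e_2e_2^\top$, so that $\mathrm{SNR}=L^2$ and $M=\mathrm{diag}(1+L^2,2+L^2,1,\dots,1)$. If $w_1[2]\neq0$, the direction of $w_t$ tends to $\pm e_2$, which is orthogonal to $\mu$. (b) The least-squares fit to the labels $w_t^\top x$ is $w_t$.
\end{proof}

In the next section we show that a label which saturates does make progress.

\section{Convergence results of LS with pseudo-labels}

We first derive the population dynamic in the coordinates \eqref{eq:white}. For an odd function $k$ of at most linear growth and $a\in[0,1)$, let $s=\sqrt{1-a^2}$ and define
\[
H_k(u):=\E[k(u+sZ)],\qquad B_k(a):=H_k'(a),\qquad D_k(a):=H_k(a)-aH_k'(a),
\]
where $s$ is held fixed when we differentiate in $u$. The function $H_k$ is smooth and odd.

Let $w=\beta v$ with $\beta>0$ and $\|v\|=1$. Put $\rho=v[1]\ge0$, $a=m\rho$ and $k(u)=g(\beta u)$. Write $x=y(\mu+\xi)$ with $\xi\sim\N(0,\Sigma)$. Since $g(w^\top x)x$ is even in $x$, the label $y$ drops out. Stein's identity gives $\E[k(a+v^\top\xi)\xi]=H_k'(a)\Sigma v$, and $\Sigma v=v-mae_1$. Therefore,
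\begin{equation}\label{eq:stein}
G(w):=\E[g(w^\top x)\,x]=B\,v+mD\,e_1,\qquad B=B_k(a),\quad D=D_k(a).
\end{equation}
Here $B=\E[Zk(a+sZ)]/s>0$, because $k$ is non-decreasing and not constant. The first coordinate of $G(w)$ is $B\rho+mD$, and the remaining coordinates have norm $B\sqrt{1-\rho^2}$. So the ratio $r_t:=\rho_t/\sqrt{1-\rho_t^2}$ evolves as
\begin{equation}\label{eq:ratio}
r_{t+1}=(1+m^2\Gamma)\,r_t,\qquad\text{where }\Gamma:=\frac{D}{aB}\text{ is evaluated at }w_t .
\end{equation}
We call $\Gamma$ the gain. It vanishes for the linear label. The next lemma bounds it from both sides.

\begin{lemma}\label{lem:gain}
Let $a\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $k$ be odd and of at most linear growth. If $k(u)/u$ is non-increasing and not constant on $(0,\infty)$, then $D_k(a)>0$ and $\E[k(Z)(3Z-Z^3)]>0$.
\item[(ii)] For every label function $g$ and every $\beta>0$,
\[
-1<\Gamma\le\Gamma_{\rm hard}(a):=\int_0^1\exp\Big(\frac{(1-p^2)a^2}{2(1-a^2)}\Big)dp-1,
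\]
with equality on the right for $g=\sign$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X=a+sZ$. Since $H_k'(a)=\E[k(X)(X-a)]/s^2$ and $a^2+s^2=1$, we have $s^2D_k(a)=\E[k(X)(1-aX)]$. Now $X_a=yX$, the function $k$ is odd, and $\E[y\mid X_a]=\tanh(aX_a/s^2)$. Hence
\[
s^2D_k(a)=\E[k(X_a)\,\omega(X_a)],\qquad \omega(u):=\tanh(au/s^2)-au .
\]
On $(0,\infty)$ the function $\omega$ is strictly concave, starts from $0$ with a positive slope, and tends to $-\infty$. So it is positive up to some $u_0>0$ and negative afterwards. Taking $k(u)=u$, for which $D_k=0$, shows that $\E[X_a\omega(X_a)]=0$. Consequently,
\[
s^2D_k(a)=\E\Big[\Big(\frac{k(X_a)}{X_a}-\frac{k(u_0)}{u_0}\Big)X_a\,\omega(X_a)\Big].
\]
The integrand is non-negative, and it is positive with positive probability. The same single-crossing argument applies to $Z$ and $\omega(u)=3u-u^3$, because $\E[Z(3Z-Z^3)]=0$.

(ii) Let $\varphi_s$ be the density of $\N(0,s^2)$. The Stieltjes measure $dk$ is non-negative, non-zero and symmetric, so
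\[
H_k'(u)=\int\varphi_s(z-u)\,dk(z)=e^{-u^2/(2s^2)}\int\cosh(uz/s^2)\,\varphi_s(z)\,dk(z).
\]
The last integral is positive and non-decreasing in $u\ge0$. It is constant for $g=\sign$. The claim follows from $1+\Gamma=H_k(a)/(aH_k'(a))=\int_0^1H_k'(pa)/H_k'(a)\,dp$.
\end{proof}

The function $\Gamma_{\rm hard}$ is increasing, and $a^2/3\le\Gamma_{\rm hard}(a)=a^2/3+O(a^4)$ on $[0,m]$. In what follows we use the two hitting times
\[
\tau':=\min\{t:\rho_t\ge\rho_1^{2/3}\}\qquad\text{and}\qquad\tau:=\min\{t:\rho_t\ge1/2\}.
\]
For finite samples we need the following lemma, whose proof is in Appendix~\ref{app:conc}. Denote $\eta:=\sqrt{d\log n/n}$.

\begin{lemma}\label{lem:conc}
Let $n\ge d$ and $R\ge1$. With probability at least $1-\delta/2$, the following hold with $C=C(\delta,R)$:
\begin{enumerate}
\item[(i)] $\|\hM-I\|\le C\sqrt{d/n}$.
\item[(ii)] $\|(\hE-\E)[g(w^\top x)x]\|\le C\sqrt{d/n}$ for all $w\in\R^d$ and $g\in\{\sign,\tanh\}$.
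\item[(iii)] $\|(\hE-\E)[\tanh^j(w^\top x)\,xx^\top]\|\le C(\eta\|w\|^2+\eta^2)$ for all $\|w\|\le R$ and $j\in\{2,4\}$.
\end{enumerate}
\end{lemma}

\subsection{($\rho_1^{-2}$ iterations) LS${}+{}$hard}

\begin{proposition}\label{prop:hard}
(LS${}+{}$hard) Let $\rho_1>0$.
\begin{enumerate}
\item[(a)] In the population dynamic, at every iteration, the $0$-$1$ loss of LS${}+{}$hard is at most that of any LS${}+g$ started from the same $w_1$. This holds even if $g$ and the rescaling change over time.
\item[(b)] Let $\nu:=\rho_1^{-3}\sqrt{d/n}$. With probability at least $1-\delta$, the following holds simultaneously for all $w_1$ with $\nu\le c$. For every $\epsilon\in(0,1)$, the model $w_t$ is $(\epsilon+Cd/n)$-optimal for all $t\ge C(\rho_1^{-2}+\log(1/\epsilon))$. Moreover, for fixed $\epsilon$ and sufficiently small $\rho_1$,
\[
t_\epsilon=\big(1+O(\rho_1^{2/3}+\nu)\big)\,\frac{3}{2m^4\rho_1^2}.
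\]
The same statements hold for the population dynamic, with $d/n$ replaced by $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:ratio} and Lemma~\ref{lem:gain}(ii), one step of LS${}+g$ maps a ratio $r>0$ to a positive ratio that is at most $(1+m^2\Gamma_{\rm hard}(a))r$. This bound is increasing in $r$, and hard labels attain it. The claim follows by induction.

(b) We have $\|G(w)\|\le1$. By Lemma~\ref{lem:conc}(i) and (ii), $w_{t+1}$ is therefore a positive multiple of $G(w_t)+\zeta_t$, where $\|\zeta_t\|\le C\sqrt{d/n}=C\nu\rho_1^3$. For hard labels, $B=2\varphi_s(a)\asymp1$.

Suppose that $\rho_1\le\rho_t<1/2$. Then $\zeta_t$ changes both the first coordinate of $G(w_t)$ and the norm of its other coordinates by a factor $1+O(\nu\rho_t^2)$. Hence $r_{t+1}=r_t\big(1+m^2\Gamma_{\rm hard}(m\rho_t)+O(\nu\rho_t^2)\big)$. For small $\nu$ this shows that $\rho_{t+1}>\rho_t$, and that
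\[
r_t^{-2}-r_{t+1}^{-2}\asymp1,\qquad r_t^{-2}-r_{t+1}^{-2}=\tfrac23m^4+O(\rho_t^2+\nu).
\]
Summing the first relation gives $\tau\le C\rho_1^{-2}$. For small $\rho_1$ it also gives $\tau-\tau'\le C\rho_1^{-4/3}$. Since $r_1^{-2}-r_{\tau'}^{-2}=\rho_1^{-2}(1+O(\rho_1^{2/3}))$, summing the second relation over $t<\tau'$ shows that $\tau'$ satisfies the formula claimed for $t_\epsilon$.

If $\rho_t\ge1/2$, the gain is at least $c$, and so $1/r_{t+1}\le(1-c)/r_t+C\sqrt{d/n}$. Thus $\rho_t$ stays at least $1/2$, and $\sqrt{1-\rho_t^2}\le1/r_t\le Ce^{-c(t-\tau)}+C\sqrt{d/n}$ for $t\ge\tau$. This proves the first claim. For small $\rho_1$ it also gives $\tau'\le t_\epsilon\le\tau+O(1)$, which proves the second.
\end{proof}

\subsection{($\rho_1^{-3}$ iterations) Global convergence of EM}

Now let $g=\tanh$. The gain depends on the norm of $w_t$, which EM chooses by itself, so we must track the norm together with the ratio. By \eqref{eq:ls} and \eqref{eq:white}, $w_t=\theta_t/(1-\|\theta_t\|^2)$ for $t\ge2$. We \emph{define} $\theta_1$ in the open unit ball by the same relation. Population EM is then
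\[
\theta_{t+1}=F(\theta_t),\qquad F(\theta):=G\big(\theta/(1-\|\theta\|^2)\big).
\]
For $\theta=bv$ with $\|v\|=1$, we have $\beta=b/(1-b^2)$, and we denote
\[
h(a,b):=\E[X_a\tanh(\beta X_a)],\qquad\text{so that}\qquad v^\top F(\theta)=h(a,b)=B+aD .
\]

\begin{lemma}\label{lem:step}
Fix $b_*\in[m,1)$. For $\rho\in[0,1]$ and $b\in(0,b_*]$, with constants that depend on $b_*$:
\begin{enumerate}
\item[(i)] $B\asymp b$ and $D\asymp a^3b^3$. If $a>0$, then $\Gamma\asymp a^2b^2$ and $\Gamma=\frac23a^2b^2(1+O(b^2))$.
\item[(ii)] $h$ is non-decreasing in $b$, and $\partial_ah\asymp a^3b^3$. Moreover, $h(a,b)=b+\lambda\,b^3(a^4-b^4)$, where $\lambda=\lambda(a,b)$ satisfies $\lambda\asymp1$ and $\lambda=\frac23+O(b^2)$.
\item[(iii)] $0\le\|F(\theta)\|-h(a,b)\le C(1-\rho^2)a^6b^5$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:step}. The lemma explains why EM is slow. While the direction is poor, we have $a\ll b$, and EM shrinks $b$. Its labels then become almost linear, and the gain $\Gamma\asymp a^2b^2$ decays. The question is whether the direction can improve before the norm collapses. The next lemma shows that it does, even in the presence of noise.

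Denote $b_t:=\|\theta_t\|$ and $a_t:=m\rho_t$. We always have $\|F(\theta)\|\le\bar b:=\max_{a\in[0,m]}\E|X_a|<1$. Fix a constant $b_*<1$, depending only on $(m,K)$, that is larger than $\bar b$, $m$ and $b_1$.

\begin{lemma}\label{lem:dyn}
Consider the dynamic $\theta_{t+1}=F(\theta_t)+\zeta_t$, with $\rho_t=\theta_t[1]/b_t$ and $\rho_1>0$. Call step $t$ \emph{$\kappa$-good} if
\begin{equation}\label{eq:good}
\|\zeta_t\|\le\kappa\rho_1^2b_t^3\qquad\text{and}\qquad|\zeta_t[1]|\le\kappa\rho_t^3b_t^3 .
\end{equation}
There are constants $\kappa_0,\rho_0>0$ such that the following hold for $\kappa\le\kappa_0$, with constants independent of $\kappa$. If steps $1,\dots,t-1$ are $\kappa$-good, then:
\begin{enumerate}
\item[(a)] $c\rho_1\le b_t^2\le b_*^2$, and $\rho_t\ge\min\{\rho_j,1/2\}$ for all $j\le t$.
\item[(b)] If $t\le\tau$, then $t\le C\rho_1^{-3}$, $\sum_{j<t}b_j^2\le C\rho_1^{-2}$, and $r_{j+1}/r_j-1\asymp\rho_j^2b_j^2$ for $j<t$. If $\rho_1\le\rho_0$ and $t\le\tau'$, then $b_t\asymp t^{-1/6}$.
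\end{enumerate}
If all steps are $\kappa$-good, then:
\begin{enumerate}
\item[(c)] There is $t_0\le\tau+C/\rho_1$ such that $\|\theta_t-me_1\|\le Ce^{-c(t-t_0)}+C\sup_j\|\zeta_j\|$ for all $t\ge t_0$.
\item[(d)] If $\rho_1\le\rho_0$, then both $\tau'$ and $\tau$ equal $\big(1+O(\rho_1^{2/3}+\kappa)\big)/(\sqrt2\,m^6\rho_1^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $h\ge B\ge cb$, every good step satisfies $cb_t\le b_{t+1}\le\bar b+\kappa\le b_*$ when $\kappa_0$ is small.

\smallskip\noindent\textbf{Phase $t<\tau$:} Suppose that $\rho_1\le\rho_t<1/2$ and that step $t$ is good. By \eqref{eq:stein}, \eqref{eq:good} and $B\asymp b_t$, the noise changes both the first coordinate of $F(\theta_t)$ and the norm of its other coordinates by a factor $1+O(\kappa\rho_t^2b_t^2)$. Lemma~\ref{lem:step}(i) gives
\[
r_{t+1}/r_t-1=m^2\Gamma+O(\kappa\rho_t^2b_t^2)\asymp\rho_t^2b_t^2 .
\]
In particular, $\rho_{t+1}>\rho_t$. Since $r_t^{-2}\rho_t^2=1-\rho_t^2$, we also get
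\begin{equation}\label{eq:clock}
r_t^{-2}-r_{t+1}^{-2}\asymp b_t^2,\qquad r_t^{-2}-r_{t+1}^{-2}=\tfrac43m^4b_t^2\big(1+O(b_t^2+\rho_t^2+\kappa)\big).
\end{equation}
Telescoping gives $\sum_{j<t}b_j^2\le C\rho_1^{-2}$ for $t\le\tau$.

We next bound the norm from below. By Lemma~\ref{lem:step}(ii) and (iii), $b_{j+1}/b_j\ge\max\{c,\,1-Cb_j^6-\kappa\rho_1^2b_j^2\}$. Hence $\log(b_{j+1}/b_j)\ge-C\rho_1^2b_j^2$ whenever $b_j^2\le\rho_1$. Consider a maximal run of consecutive times with $b_j^2\le\rho_1$. It begins at a value $b_j^2\ge c\rho_1$, because $b_1\ge c$ and one step loses at most a constant factor. During the run, $\log b_j$ decreases by at most $C\rho_1^2\sum_jb_j^2\le C$. Thus $b_t^2\ge c\rho_1$ for $t\le\tau$. Inserting this into $\sum_{j<t}b_j^2\le C\rho_1^{-2}$ gives $t\le C\rho_1^{-3}$.

\smallskip\noindent\textbf{The initial part $t<\tau'$:} Let $\rho_1\le\rho_0$, with $\rho_0$ small enough that $\tau'\le\tau$. For $t<\tau'$, the bound $b_t^2\ge c\rho_1$ gives $a_t^4\le\rho_1^{8/3}\le C\rho_1^{2/3}b_t^4$ and $\|\zeta_t\|\le C\kappa b_t^7$. Put $\chi:=\rho_1^{2/3}+\kappa$. Lemma~\ref{lem:step}(ii) and (iii) yield $b_{t+1}=b_t-(\lambda+O(\chi))b_t^7$. Together with $b_{t+1}\ge cb_t$, this implies
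\[
b_{t+1}^{-6}-b_t^{-6}\asymp1,\qquad b_{t+1}^{-6}-b_t^{-6}=4+O(b_t^2+\chi).
\]
The first relation gives $b_t\asymp t^{-1/6}$, which completes (b). The second then gives $b_t^2=(4t)^{-1/3}(1+O(t^{-1/3}+\chi))$. We sum \eqref{eq:clock} over $t<\tau'$ and obtain
\[
\rho_1^{-2}(1+O(\chi))=r_1^{-2}-r_{\tau'}^{-2}=2^{1/3}m^4(\tau')^{2/3}(1+O(\chi))+O\big((\tau')^{1/3}\big).
\]
The last term is $O(1/\rho_1)$ by (b). Solving for $\tau'$ gives the formula in (d). Moreover, \eqref{eq:clock} and $b_t^2\ge c\rho_1$ give $\tau-\tau'\le Cr_{\tau'}^{-2}/\rho_1\le C\rho_1^{-7/3}$. This proves (d).

\smallskip\noindent\textbf{Phase $t\ge\tau$:} Suppose that $\rho_t\ge1/2$, that is, $1/r_t\le\sqrt3$, and that step $t$ is good. Then $\theta_{t+1}[1]>0$ and $\Gamma\asymp b_t^2$, and \eqref{eq:stein} gives
\begin{equation}\label{eq:angle}
1/r_{t+1}\le(1-cb_t^2)/r_t+C\|\zeta_t\|/b_t .
\end{equation}
The last term is at most $C\kappa b_t^2$, so $\rho_{t+1}\ge1/2$. Since $a_t\ge m/2$, Lemma~\ref{lem:step} shows that $b_{t+1}\ge b_t+cb_t^3$ if $b_t\le m/4$, and that $b_{t+1}\ge h(a_t,m/4)-\kappa\ge m/4$ if $b_t\ge m/4$. This completes (a). In the first case $b_t^{-2}$ decreases by at least $c$. Hence $b_t\ge m/4$ from some time $t_0\in[\tau,\tau+C/\rho_1]$ onwards.

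By Lemma~\ref{lem:step}(ii),
\[
h(m,b)-m=(b-m)\big(1-\lambda b^3(b+m)(b^2+m^2)\big).
\]
The left side has the sign of $b-m$, because $h(m,\cdot)$ is non-decreasing and $h(m,m)=m$. So $|h(m,b)-m|\le(1-c)|b-m|$ for $b\in[m/4,b_*]$. Using $\partial_ah\le C$ and Lemma~\ref{lem:step}(iii), we get
\[
|b_{t+1}-m|\le(1-c)|b_t-m|+C/r_t+\|\zeta_t\|\qquad\text{for }t\ge t_0 .
\]
Unrolling \eqref{eq:angle} and then this recursion proves (c), since $\|\theta_t-me_1\|\le|b_t-m|+1/r_t$.
\end{proof}

We can now describe population EM from every initial point.

\begin{proposition}\label{prop:em}
(LS${}+{}$conj, population dynamic) Let $\mu\ne0$ and $\Sigma\succ0$ be arbitrary. If $w_1^\top\mu\neq0$, then $(\theta_t,\Sigma_t)\to(\sign(w_1^\top\mu)\mu,\Sigma)$. If $w_1^\top\mu=0$, then $(\theta_t,\Sigma_t)\to(0,M)$.

Furthermore, let $\rho_1>0$. Then the $0$-$1$ loss of $w_t$ is non-increasing, and $\err_t\le\epsilon$ for all $\epsilon\in(0,1)$ and $t\ge C(\rho_1^{-3}+\log(1/\epsilon))$. For fixed $\epsilon$ and sufficiently small $\rho_1$,
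\[
t_\epsilon=\big(1+O(\rho_1^{2/3})\big)\,\frac{1}{\sqrt2\,m^6\rho_1^3}.
\]
\end{proposition}

\begin{proof}
Let $\rho_1>0$. The loss is non-increasing by \eqref{eq:ratio} and Lemma~\ref{lem:gain}(i). We apply Lemma~\ref{lem:dyn} with $\kappa=0$. Since $\Sigma_t=I-\theta_t\theta_t^\top$ for $t\ge2$, we have $\err_t\le C\|\theta_t-me_1\|$, and the bound on $\err_t$ follows from (b) and (c). For small $\rho_1$ we have $\tau'\le t_\epsilon\le\tau+O(1/\rho_1)$, so (d) gives the formula for $t_\epsilon$. The case $\rho_1<0$ is symmetric. If $\rho_1=0$, then $D=0$, so $\rho_t=0$ for all $t$. In this case $b_{t+1}=b_t-\lambda b_t^7$, and $b_t\to0$.
\end{proof}

Propositions~\ref{prop:hard} and~\ref{prop:em} show a polynomial gap between the two labels. Their iterations have the same cost and lead to the same classifier, but EM needs a factor of order $1/\rho_1$ more of them.

\subsection{Finite-sample convergence of EM}

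We now run EM on one sample, without splitting it and without restarts. The difficulty is the second condition in \eqref{eq:good}. A uniform bound on the noise gives it only when $n$ exceeds $d\rho_1^{-6}$. To do better, we compare the run with an auxiliary run that never sees the informative coordinate. Auxiliary sequences of this kind were introduced by \citet{CCFM19} and used for EM by \citet{WZ21}. Here the two runs must stay close for about $\rho_1^{-3}$ iterations, relative to a norm that is shrinking.

\begin{proposition}\label{prop:sample}
(LS${}+{}$conj, finite sample) Let $w_1$ be independent of the sample, with $\rho_1>0$. Suppose that
\[
\nu:=\sqrt{\frac{\log n}{n}}\Big(\frac{\sqrt d}{\rho_1^2}+\frac1{\rho_1^3}\Big)\le c .
\]
Then, with probability at least $1-\delta$, for all $t\ge C(\rho_1^{-3}+\log n)$ we have
\[
\err_t\le C\sqrt{d/n},\qquad\text{and $w_t$ is $(Cd/n)$-optimal}.
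\]
On the same event, for fixed $\epsilon$ and sufficiently small $\rho_1$, we have $t_\epsilon=\big(1+O(\rho_1^{2/3}+\nu)\big)/(\sqrt2\,m^6\rho_1^3)$.
\end{proposition}

\begin{proof}
We condition on $w_1$ and work on the event of Lemma~\ref{lem:conc}, with a sufficiently large constant $R=R(m,K)$. Note that $\eta\le\nu\rho_1^2$.

\smallskip\noindent\textbf{Step 1 (whitening the sample):} Write $x=(x[1],x_\perp)$. Let $S=\hE[x_\perp x_\perp^\top]$ and $\gamma=S^{-1}\hE[x[1]x_\perp]$, and define
\[
z=Ax:=\big(\alpha(x[1]-\gamma^\top x_\perp),\ S^{-1/2}x_\perp\big),
\]
where $\alpha>0$ is chosen so that $\hE[z[1]^2]=1$. Then $\hE[zz^\top]=I$, and $\|A-I\|\le C\sqrt{d/n}$ by Lemma~\ref{lem:conc}(i). By equivariance, we may run EM on the $z_i$ from $A^{-\top}w_1$. Since $Ae_1=\alpha e_1$, the map $w\mapsto A^{-\top}w$ changes $\|w\|$ and $w[1]/\|w\|$ only by factors $1+O(\eta)$. Until Step~5, the symbols $\theta_t$, $b_t$, $\rho_t=\theta_t[1]/b_t$, $\tau'$ and $\tau$ refer to this new run, and we replace $K$ by $2K$. The run satisfies
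\[
\theta_{t+1}=\widehat F(\theta_t),\qquad\widehat F(\theta):=\hE\big[z\tanh\big(\theta^\top z/(1-\|\theta\|^2)\big)\big].
\]
This is the dynamic of Lemma~\ref{lem:dyn} with $\zeta_t=N(\theta_t)$, where $N:=\widehat F-F$.

Assume that steps $1,\dots,t-1$ are $\kappa_0$-good. In Steps~2--4 we show that step $t$ is $C\nu$-good, with $C$ independent of $t$. For small $\nu$, it follows by induction that all steps are $C\nu$-good.

\smallskip\noindent\textbf{Step 2 (a cubic bound on the noise):} Let $Q(w)=\E[\tanh^2(w^\top x)xx^\top]$, and let $\widehat Q(w)$ be its empirical version. View $N$ as a function of $w=\theta/(1-\|\theta\|^2)$. Since $\tanh'=1-\tanh^2$ and $\hE[zz^\top]=\E[xx^\top]$, its Jacobian is $Q(w)-A\widehat Q(A^\top w)A^\top$. The fourth moments of $x$ are bounded in every direction, so $\|Q(w)\|\le C\|w\|^2$ and $\|Q(w)-Q(w')\|\le C(\|w\|+\|w'\|)\|w-w'\|$. By Lemma~\ref{lem:conc}(iii) and the chain rule,
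\begin{equation}\label{eq:jac}
\|\nabla N(\theta)\|\le C(\eta\|\theta\|^2+\eta^2)\qquad\text{for }\|\theta\|\le(1+b_*)/2 .
\end{equation}
By Lemma~\ref{lem:dyn}(a), $b_j^2\ge c\rho_1\ge c\eta$ for $j\le t$. As $N(0)=0$, we get $\|\zeta_t\|\le C\eta b_t^3\le C\nu\rho_1^2b_t^3$. This is the first condition in \eqref{eq:good}. It implies the second whenever $\rho_t^3\ge c\rho_1^2$. By Lemma~\ref{lem:dyn}(a), this covers the cases $\rho_1>\rho_0$ and $t\ge\tau'$. So we assume that $\rho_1\le\rho_0$ and $t<\tau'$, and we are free to decrease the constant $\rho_0$.

\smallskip\noindent\textbf{Step 3 (the auxiliary run):} Let $P=I-e_1e_1^\top$. Let $\tilde\theta_1$ be the projection by $P$ of the initial point $\theta_1$ \emph{before} the change of coordinates in Step~1, and let $\tilde\theta_{j+1}=P\widehat F(\tilde\theta_j)$. This sequence stays in the open unit ball. It depends on the sample only through the vectors $x_{i,\perp}$. Define
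\[
\Delta_j:=\|P\theta_j-\tilde\theta_j\|/b_j .
\]
We claim that $\Delta_j\le\rho_1$ for all $j\le t$. Initially, $\Delta_1\le C\eta\le\rho_1$. If $\Delta_j\le\rho_1$, then $\|\theta_j-\tilde\theta_j\|\le2\rho_jb_j$ with $\rho_j\le\rho_0^{2/3}$, and \eqref{eq:jac} gives
\begin{equation}\label{eq:lip}
\|N(\theta_j)-N(\tilde\theta_j)\|\le C\eta\rho_jb_j^3 .
\end{equation}

Suppose that the claim holds up to some $j<t$. On the hyperplane $e_1^\perp$ we have $F(\theta)=\psi(\|\theta\|)\theta$, where
\[
\psi(b):=h(0,b)/b=\E[\sech^2(\beta Z)]/(1-b^2)\ge c .
\]
The function $\psi$ is smooth on $(-1,1)$, and $\psi(b)=1-\frac23b^6+O(b^8)$ by Lemma~\ref{lem:step}(ii). Hence $b\psi'(b)=-4b^6+O(b^8)$. The Jacobian of $F$ restricted to $e_1^\perp$ is symmetric, and its eigenvalues lie in $\{\psi,\ \psi+b\psi'\}$, where $\psi+b\psi'=\partial_bh(0,b)\ge0$. So its norm is at most $\psi(b)+Cb^8$. On the segment from $P\theta_j$ to $\tilde\theta_j$, the norm $b$ satisfies $|b-b_j|\le(\rho_j^2+\Delta_j)b_j\le2\rho_1b_j\le Cb_j^3$. Therefore,
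\[
\|F(P\theta_j)-F(\tilde\theta_j)\|\le\big(\psi(b_j)+Cb_j^8\big)b_j\Delta_j .
\]
Next, \eqref{eq:stein} gives $PF(\theta_j)=(B/b_j)P\theta_j$. By Lemma~\ref{lem:step}, $B=h(a_j,b_j)-a_jD=b_j\psi(b_j)+O(\rho_j^4b_j^3)$. Also, $\psi(\|P\theta_j\|)=\psi(b_j)+O(\rho_j^2b_j^6)$. Therefore,
\[
\|PF(\theta_j)-F(P\theta_j)\|\le C(\rho_j^4b_j^3+\rho_j^2b_j^7).
\]
We add these two bounds to \eqref{eq:lip}, and divide by $b_{j+1}\ge h(0,b_j)-\|\zeta_j\|\ge b_j(\psi(b_j)-\kappa_0\rho_1^2b_j^2)$. This yields
\begin{equation}\label{eq:delta}
\Delta_{j+1}\le\big(1+Cb_j^8+C\rho_1^2b_j^2\big)\Delta_j+C\big(\rho_j^4b_j^2+\rho_j^2b_j^6+\eta\rho_jb_j^2\big).
\end{equation}
By Lemma~\ref{lem:dyn}(b), $\sum_{j<t}(b_j^8+\rho_1^2b_j^2)\le C$, so the product of the multiplicative factors is bounded. The same part of the lemma gives
\[
\rho_j^4b_j^2\le C(r_{j+1}^2-r_j^2),\qquad \rho_j^2b_j^6\le C\rho_1^{4/3}/j,\qquad\rho_jb_j^2\le C(r_j^{-1}-r_{j+1}^{-1}).
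\]
Since $\rho_t<\rho_1^{2/3}$ and $t\le C\rho_1^{-3}$, unrolling \eqref{eq:delta} gives
\[
\Delta_{j+1}\le C\big(\rho_1^{4/3}\log(1/\rho_1)+\eta/\rho_1\big).
\]
This is at most $\rho_1$ when $\rho_0$ and $\nu$ are small, which proves the claim.

\smallskip\noindent\textbf{Step 4 (the noise along the signal):} Let $\tilde w_j=\tilde\theta_j/(1-\|\tilde\theta_j\|^2)$ and $q(u)=u-\tanh u$, and let $\mathbf q_j\in\R^n$ have the entries $q(\tilde w_j^\top z_i)$. We have $F(\tilde\theta_j)[1]=0$ and $\hE[z[1]\,\tilde w_j^\top z]=0$. Hence
\[
N(\tilde\theta_j)[1]=-\hE\big[z[1]\,q(\tilde w_j^\top z)\big]=-\frac\alpha n\big\langle\mathbf x,(I-\Pi)\mathbf q_j\big\rangle ,
\]
where $\mathbf x=(x_1[1],\dots,x_n[1])$ and $\Pi$ is the orthogonal projection onto the span of the other $d-1$ columns of the data matrix. The entries of $\mathbf x$ are independent, sub-Gaussian with variance proxy $1$, and independent of $(\Pi,\mathbf q_1,\mathbf q_2,\dots)$. So, outside a single event of probability at most $2/n\le\delta/2$,
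\[
|\langle\mathbf x,(I-\Pi)\mathbf q_j\rangle|\le2\|\mathbf q_j\|\sqrt{\log n}\qquad\text{for all }j\le n .
\]
This applies to $j=t$, because $t\le C\rho_1^{-3}\le n$. We have $|q(u)|=|\int_0^u\tanh^2|\le|u|\tanh^2u$ and $\|A^\top\tilde w_t\|\le Cb_t$. Thus Lemma~\ref{lem:conc}(iii) gives
\[
\|\mathbf q_t\|^2/n\le\hE\big[(\tilde w_t^\top z)^2\tanh^4(\tilde w_t^\top z)\big]\le Cb_t^2(b_t^4+\eta b_t^2+\eta^2)\le Cb_t^6 .
\]
Together with \eqref{eq:lip}, we obtain
\[
|\zeta_t[1]|\le Cb_t^3\big(\sqrt{\log n/n}+\eta\rho_t\big)\le C\nu\rho_t^3b_t^3 .
\]
So step $t$ is $C\nu$-good, and the induction is complete.

\smallskip\noindent\textbf{Step 5 (conclusion):} In terms of $w$, we have $N=A\hE[x\tanh((A^\top w)^\top x)]-G(w)$. The map $G$ is bounded and $1$-Lipschitz, so Lemma~\ref{lem:conc}(ii) gives $\sup_j\|\zeta_j\|\le C\sqrt{d/n}$. By Lemma~\ref{lem:dyn}(b) and (c), $\|\theta_t-me_1\|\le C\sqrt{d/n}$ for $t\ge C(\rho_1^{-3}+\log n)$. In the coordinates \eqref{eq:white}, the mean is $A^{-1}\theta_t$, the covariance is $A^{-1}(I-\theta_t\theta_t^\top)A^{-\top}$, and the predictor is a positive multiple of $A^\top\theta_t$. Since $\|A-I\|\le C\sqrt{d/n}$, the two error bounds follow. For small $\rho_1$ we again have $\tau'\le t_\epsilon\le\tau+O(1/\rho_1)$, and Lemma~\ref{lem:dyn}(d) gives the formula for $t_\epsilon$.
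\end{proof}

The rate $\sqrt{d/n}$ cannot be improved, as it is the minimax rate for estimating $\mu$ even when the labels and $\Sigma$ are known.

\medskip\noindent\textbf{Random initialization:} Take $w_1=M_0^{-1/2}u$, where $u$ is uniform on the unit sphere and $M_0$ is independent of the sample and of $u$, with $M/2\preceq M_0\preceq2M$. With high probability, the second-moment matrix of $O(d)$ held-out samples is such a matrix. Then $K=\sqrt2$ is admissible, and $|\rho_1|$ is within a factor of $2$ of the absolute value of one coordinate of a uniform unit vector. So $|\rho_1|\asymp d^{-1/2}$ with probability at least $1-\delta$. Up to the unavoidable global sign, and for large $d$, EM therefore has $t_\epsilon=\Theta(d^{3/2})$ once $n/\log n\ge Cd^3$. LS${}+{}$hard has $t_\epsilon=\Theta(d)$ once $n\ge Cd^4$.

\section{Limitations and outlooks}

We have shown that EM converges globally for a symmetric mixture of two Gaussians with an unknown covariance, and we have found the exact asymptotic number of iterations for both conjugate and hard labels. Several questions remain. First, our sample sizes are sufficient, but we do not prove that they are necessary. The exponent in $d^3$ is the one that governs online SGD when the signal first appears in the fourth moment \citep{BGJ21}, whereas the spectral method of \citet{DDW21} needs only $\tilde O(d^2)$ samples. For hard labels our bound is uniform over initial points, and it might be improved for a fixed one. Second, we treat the SNR as a constant and do not track the dependence of $c$ and $C$ on it. Third, the cancellation in \eqref{eq:stein} uses the symmetry of the model, so unequal weights, unequal covariances and more than two classes are not covered. Finally, the slowness of EM comes from the shrinking norm of its iterates. It would be interesting to know whether hard labels help for the same reason in other latent variable models.

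\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We use standard tools that can be found in \citet{V18}. Each of the three parts is allowed a failure probability of $\delta/6$.

\medskip\noindent\textbf{(i)} The vector $x$ is isotropic and sub-Gaussian with variance proxy $1$. Hence $\E\|\hM-I\|\le C\sqrt{d/n}$ for $n\ge d$, and Markov's inequality gives the claim.

\medskip\noindent\textbf{(ii)} We have $\tanh(u)=\E[\sign(u+L)]$, where $L$ has the distribution function $(1+\tanh)/2$. Moreover, $\sign(w^\top x+L)$ is a difference of two indicators of affine halfspaces. So it suffices to bound $V:=\sup_{\mathsf H}\|(\hE-\E)[1_{\mathsf H}(x)x]\|$, where $\mathsf H$ ranges over open affine halfspaces, the empty set and $\R^d$.

Let $\mathcal U$ be a $\frac12$-net of the unit sphere with at most $5^d$ points, and let $\sigma_i$ be independent random signs. By symmetrization,
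\[
\E V\le\frac4n\,\E\max_{u\in\mathcal U}W_u,\qquad W_u:=\sup_{\mathsf H}\Big|\sum_{i=1}^n\sigma_i(u^\top x_i)1_{\mathsf H}(x_i)\Big| .
\]
Condition on the sample, and let $v_u:=\sum_i(u^\top x_i)^2\le n\|\hM\|$. Halfspaces have VC dimension $d+1$, so their covering number at radius $p\in(0,1)$ is at most $(2/p)^{Cd}$ in $L^2$ of any probability measure. We use the measure with weights $(u^\top x_i)^2/v_u$. Dudley's inequality gives $\E_\sigma W_u\le C\sqrt{dv_u}$. By the bounded differences inequality, $W_u-\E_\sigma W_u$ is sub-Gaussian with variance proxy $v_u$. Hence $\E_\sigma\max_uW_u\le C(dn\|\hM\|)^{1/2}$. Since $\E\|\hM\|\le C$, we get $\E V\le C\sqrt{d/n}$, and Markov's inequality applies.

\medskip\noindent\textbf{(iii)} Fix $w$ and a unit vector $u$, and let $Y=(u^\top x)^2\tanh^j(w^\top x)\ge0$. For integers $\ell\ge2$ we have $Y^\ell\le(u^\top x)^{2\ell}(w^\top x)^4$. The Cauchy--Schwarz inequality gives $\E Y^\ell\le C^\ell\,\ell!\,\|w\|^4$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
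\[
|(\hE-\E)Y|\le C\big(\|w\|^2\sqrt{\Lambda/n}+\Lambda/n\big).
\]
Take $\Lambda=Cd\log n$. We apply a union bound over $j$, over a $\frac14$-net of the sphere for $u$, and over an $n^{-3}$-net of the ball of radius $R$ for $w$. These nets have at most $9^d$ and $(3Rn^3)^d$ points. This proves the claim for $w$ in the net.

The matrix in (iii) is a Lipschitz function of $w$ with constant $4(\hE+\E)\|x\|^3$. By Markov's inequality, this constant is at most $Cd^{3/2}$ with the required probability. Passing from the net to the whole ball therefore adds at most $Cd^{3/2}n^{-3}+C\eta n^{-3}\le C\eta^2$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let $g_1(u)=\tanh u$ and $g_2(u)=(u\tanh u)'=\tanh u+u\sech^2u$. Both functions are odd and have bounded derivatives of all orders, and $g_i(u)/u$ is strictly decreasing on $(0,\infty)$. We have $g_1'''(0)=-2$ and $g_2'''(0)=-8$. Put $k_i(u)=g_i(\beta u)$.

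\medskip\noindent\textbf{A common estimate:} Write $H=H_{k_i}$. Since $H(0)=H''(0)=0$,
\[
H(a)-aH'(a)=-\int_0^auH''(u)\,du=-\frac12\int_0^a(a^2-u^2)H'''(u)\,du .
\]
That is,
\begin{equation}\label{eq:J}
D_{k_i}(a)=a^3\beta^3J_i(a,\beta),\qquad J_i(a,\beta):=-\frac12\int_0^1(1-p^2)\,\E\big[g_i'''(\beta(pa+sZ))\big]\,dp .
\end{equation}
The function $J_i$ is continuous on the compact set $[0,b_*]\times[0,b_*/(1-b_*^2)]$. Since $g_i'''(u)=g_i'''(0)+O(u^2)$, we have
\[
J_1=\tfrac23+O(\beta^2),\qquad J_2=\tfrac83+O(\beta^2).
\]
In particular, $J_i>0$ at $\beta=0$. If $a>0$ and $\beta>0$, then $J_i>0$ by the first claim of Lemma~\ref{lem:gain}(i). If $a=0$ and $\beta>0$, Gaussian integration by parts gives $3\beta^3J_i=-\E[k_i'''(Z)]=\E[k_i(Z)(3Z-Z^3)]$, which is positive by the second claim. By compactness, $J_i\asymp1$.

\medskip\noindent\textbf{(i)} We have $\beta\asymp b$ and $\beta=b(1+O(b^2))$. The quantity $B=\beta\,\E[\sech^2(\beta(a+sZ))]$ satisfies $B\asymp b$ and $B=b(1+O(b^2))$. Since $D=D_{k_1}(a)$ and $\Gamma=D/(aB)$, the claims follow from \eqref{eq:J}.

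\medskip\noindent\textbf{(ii)} The function $f(u)=u\tanh(\beta u)$ is non-decreasing in $\beta$, so $h$ is non-decreasing in $b$. Since $f$ is even, $h(a,b)=\E[f(a+\sqrt{1-a^2}Z)]$. As $f'=k_2$,
\[
\partial_ah(a,b)=\E[k_2(a+sZ)]-\frac as\,\E[Zk_2(a+sZ)]=D_{k_2}(a)\asymp a^3b^3 .
\]
As in \citet{DTZ17}, we now compare with the case where the data follow the current model. If $a=b$, then $\tanh(\beta X_b)=\E[y\mid X_b]$, and so $h(b,b)=\E[yX_b]=b$. Therefore,
\[
h(a,b)=b+\beta^3\int_b^au^3J_2(u,\beta)\,du=b+\lambda\,b^3(a^4-b^4),
\]
where $\lambda$ is $\beta^3/(4b^3)$ times a weighted average of $J_2(\cdot,\beta)$. Hence $\lambda\asymp1$ and $\lambda=\frac23+O(b^2)$.

\medskip\noindent\textbf{(iii)} By \eqref{eq:stein}, the component of $F(\theta)$ along $v$ is $h\ge B\ge cb$, and its component orthogonal to $v$ has norm $mD\sqrt{1-\rho^2}$. Thus
\[
0\le\|F(\theta)\|-h\le\frac{m^2D^2(1-\rho^2)}{2h}\le C(1-\rho^2)a^6b^5 .
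\]
This completes the proof. \qed

\end{document}
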